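# Structured Volatility Matrix Completion without a Factor Model: Minimax Rates under Random Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Kim (2019) treat the co-volatilities of illiquid assets as missing and rebuild them, under a factor model, from estimates that involve liquid assets. We determine what can be rebuilt without that model. The volatility matrix may be any $p\times p$ positive semi-definite matrix with variances at most one, and the input estimates may have arbitrary element-wise errors of size $\beta\le 1/2$. In place of structure, we assume that assets are liquid independently, with unknown probabilities $\rho_1\le\dots\le\rho_p$ that may depend on the matrix. If the expected share of illiquid assets is bounded away from zero, the minimax root mean squared error per entry, over procedures based on these inputs, has the exact order
$$\beta+\frac1p\min_{0\le k\le p}\Big(k^2+\sum_{i>k}\frac1{\rho_i}\Big)^{1/2}.$$
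A semi-definite program with no tuning parameter attains it. In an example where the optimal order is $\beta$, the structured POET estimator has error at least of order $\beta^{2/3}$ for every choice of rank. When the probabilities are bounded below, a computationally inefficient procedure that knows this bound and the error levels has error $O(\beta)$ on all but $O(p\beta^{-4}\log^3p)$ entries. The count falls to $O(p\beta^{-2}\log p)$ if the liquid block is accurate to order $\sqrt{\log p/p}$. In the worst case, order $p\min(p,\beta^{-2})$ exceptions are unavoidable.

**JEL classification:** C13, C14, C55.

**Key words and phrases:** High-frequency data, liquidity, matrix completion, minimax lower bound, Nyström approximation, POET.

## 1 Introduction

Co-volatility estimation from high-frequency prices has to cope with micro-structural noise and with trades that occur at different times. Available methods include quasi-likelihood (Aït-Sahalia et al., 2010), pre-averaging (Christensen et al., 2010) and the local method of moments (Bibinger et al., 2014). In a large panel, the least reliable estimates are usually those for two thinly traded assets.

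Fan and Kim (2019) proposed discarding these estimates. Their structured POET (SPOET) estimator combines principal orthogonal complement thresholding (Fan et al., 2013) with structured matrix completion (Cai et al., 2016). Suppose that the liquid-illiquid inputs have element-wise error $\beta_2$ and that the two groups have comparable sizes. Then SPOET recovers the illiquid block with element-wise error of order $\beta_2+s(p)/p$, where $s(p)$ is a sparsity level. This requires a fixed number of pervasive factors, separated eigenvalues, incoherence, and a sparse idiosyncratic matrix that is diagonal on the illiquid assets. Later work on missing blocks (Bai and Ng, 2021; Zhou et al., 2021; Agarwal et al., 2026) and on synchronization by completion (Kong et al., 2025) also starts from a low-rank model.

Guarantees for general positive semi-definite matrices come from the Nyström literature (Drineas and Mahoney, 2005; Gittens and Mahoney, 2016), where the columns are exact and the user designs their sampling. Bakshi et al. (2020) and Bhattacharjee et al. (2026) allow corrupted entries, but their algorithms choose which entries to read. In the volatility problem the columns are noisy, and the market selects them in an unknown and biased way.

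How much of the SPOET rate is owed to the factor model? In this paper we remove all of the structural conditions. We assume instead that liquidity is assigned independently across assets, with probabilities that may depend arbitrarily on the volatility matrix. For inputs that are known only to satisfy element-wise error bounds, we obtain three results.

First, we find the minimax Frobenius rate, up to constants, for every probability vector under which a positive share of the assets is expected to be illiquid. One convex program attains all of these rates. When the probabilities are bounded below, the root mean squared error per entry is of order $\beta_2+p^{-1/2}$. For $p\ge\beta_2^{-2}$, the SPOET rate therefore holds on average over entries for every volatility matrix with bounded variances.

Second, letting the rank in SPOET grow does not give this result. Even with the best rank, its error can be of order $\beta_2^{2/3}$ or more.

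Third, when the probabilities are bounded below and $p$ is large enough, the rate $\beta_2$ is attainable element-wise outside a sparse set. For a sufficiently accurate liquid block, we determine the size of this set up to a factor $\log p$.

With exact inputs and equal probabilities, the upper bound $p^{-1/2}$ is essentially the Gaussian case of correlation rounding (Barak et al., 2011), and we do not claim it as new. To our knowledge, the linear dependence on the input error without spectral conditions, the rate for unknown unequal probabilities, and the element-wise results are new.

Section 2 describes the model. Section 3 presents the estimator, the minimax rate and the comparison with SPOET. Section 4 treats element-wise errors, and Section 5 contains the proofs.

## 2 Model set-up

For a matrix $M$, let $\|M\|_F$, $\|M\|_2$ and $\|M\|_{\max}$ be the Frobenius, spectral and element-wise maximum norms. Let $\|M\|_{\rm col}$ be the largest Euclidean norm of a column, and put $\langle M,N\rangle={\rm tr}(M^\top N)$. For symmetric $M$, write $M=M_+-M_-$ for its decomposition into positive and negative parts. By Weyl's inequality, $M\preceq N$ implies $\|M_+\|_F\le\|N_+\|_F$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

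Let $\Gamma$ be the integrated volatility matrix of $p$ log-price processes. We condition on $\Gamma$ throughout. As in Fan and Kim (2019), the variances are bounded, so after rescaling $\Gamma$ belongs to
$$\mathcal C_p=\{\Gamma\succeq0:\ \max_i\Gamma_{ii}\le1\}.$$
The assets are split into a liquid set $\mathcal H$ of size $p_1$ and an illiquid set $\mathcal L$ of size $p_2$. Write $\Gamma_{ij}=x_i^\top x_j$, where the $x_i\in\mathbb R^p$ do not depend on the split and $\|x_i\|_2\le1$. Let $A$ and $B$ have the rows $x_i^\top$ for $i\in\mathcal H$ and $i\in\mathcal L$, respectively. The blocks of $\Gamma$ are
$$\Gamma_{11}=AA^\top,\qquad\Gamma_{12}=\Gamma_{21}^\top=AB^\top,\qquad\Gamma_{22}=BB^\top.$$
An *estimator* of $\Gamma_{22}$ is a function of $\mathcal H$ and of two inputs, $\widehat\Gamma_{11}$ and $\widehat\Gamma_{12}=\widehat\Gamma_{21}^\top$.

**Assumption 1.** *The matrix $\widehat\Gamma_{11}$ is symmetric, and for non-random $0\le\beta_1\le\beta_2\le1/2$,*
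$$\|\widehat\Gamma_{11}-\Gamma_{11}\|_{\max}\le\beta_1,\qquad\|\widehat\Gamma_{12}-\Gamma_{12}\|_{\max}\le\beta_2.$$

**Assumption 2.** *Given $\Gamma$, the events $\{i\in\mathcal H\}$ are independent, with probabilities $\rho_i$. The assets are indexed so that $\rho_1\le\dots\le\rho_p$.*

**Remark 1.** Assumption 1 is the input condition of Fan and Kim (2019, Assumption 2(b)). The errors may be biased and may depend on each other and on $\mathcal H$. If the two bounds hold only on some event, our upper bounds apply to the loss on that event. For pre-averaged inputs, Fan and Kim take $\beta_1^2\asymp n^{-b/2}\log p$ and $\beta_2^2\asymp n^{-a/2}\log p$, where $n^b$ and $n^a$ are the synchronized sample sizes.

**Remark 2.** Some link between the groups is needed, because adding a positive semi-definite matrix to $\Gamma_{22}$ leaves the other blocks unchanged. Fan and Kim require every factor to be visible in the liquid block. Assumption 2 is a different link, and neither condition implies the other. It allows the groups to differ systematically. For example, stocks with a high loading on a size factor may be far less likely to be liquid.

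## 3 Large volatility matrix estimation

### 3.1 Estimation by replication

We replicate each illiquid asset by a portfolio of liquid assets, and report the volatility matrix of these portfolios. Let $\mathcal W(t)$ be the set of nonnegative diagonal $p_1\times p_1$ matrices with trace at most $t$, and put
$$\mathcal K(t)=\{K\in\mathbb R^{p_2\times p_1}:\ K^\top K\preceq W\text{ for some }W\in\mathcal W(t)\}.$$
This is a joint limit on gross exposure, since $K\in\mathcal K(t)$ implies $\|K^\top\omega\|_1\le\sqrt t\,\|\omega\|_2$ for every illiquid portfolio $\omega$. It is the constraint that appears in Pietsch factorization (see Tropp, 2009). By the Schur complement it is a linear matrix inequality in $(K,W)$, so $\mathcal K(t)$ is convex and compact.

**Definition 1.** *The replication estimator with budget $t>0$ is*
$$\widehat\Gamma_{22}=\widehat K\widehat\Gamma_{11}\widehat K^\top,\qquad\widehat K\in\mathop{\rm argmin}_{K\in\mathcal K(2t)}\|\widehat\Gamma_{21}-K\widehat\Gamma_{11}\|_{\rm col}.$$
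*If $\mathcal H$ is empty, set $\widehat\Gamma_{22}=0$.*

The minimization is a semi-definite program. Its error is governed by
$$\Delta(t)=\min_{W\in\mathcal W(t)}\|(B^\top B-A^\top WA)_+\|_F,$$
which measures the illiquid risk that no reweighting of the liquid assets within the budget can cover.

**Theorem 3.1.** *For every $\Gamma\in\mathcal C_p$, every split and all inputs satisfying Assumption 1, the replication estimator obeys*
$$\|\widehat\Gamma_{22}-\Gamma_{22}\|_F\le8\Delta(t)+6\sqrt{tp_2}\,\beta_2+10t\beta_1.\tag{3.1}$$

Under Assumption 2, the budget $t=p_2$ is always adequate. Define the risk of an estimator by
$$\mathcal R(\widehat\Gamma_{22})=\sup\ p^{-1}\big(E\|\widehat\Gamma_{22}-\Gamma_{22}\|_F^2\big)^{1/2},$$
where the supremum is over $\Gamma\in\mathcal C_p$ and all inputs satisfying Assumption 1. With the convention $1/0=\infty$, let
$$\nu^2=\min_{0\le k\le p}\Big(k^2+\sum_{i>k}\frac1{\rho_i}\Big).\tag{3.2}$$

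**Theorem 3.2.** *Under Assumptions 1–2, the replication estimator with $t=p_2$ satisfies*
$$\mathcal R(\widehat\Gamma_{22})\le16\Big(\beta_2+\frac\nu p\Big).$$

**Remark 3.** This estimator uses neither the $\rho_i$ nor $\beta_1,\beta_2$. Selection bias enters only through $\nu$ and does not amplify the input error. If all $\rho_i\ge\rho$, then $\nu/p\le(\rho p)^{-1/2}$. For fixed $\rho$ and $p\ge\beta_2^{-2}$, the risk is thus $O(\beta_2)$. The risk of every diversified illiquid portfolio, meaning $\|\omega\|_2^2=O(1/p)$, is then estimated at the same rate.

### 3.2 Minimax lower bound

The next theorem shows that Theorem 3.2 is sharp for each probability vector separately.

**Theorem 3.3.** *Let Assumption 2 hold with $\sum_i(1-\rho_i)\ge\zeta p$, where $\zeta\in(0,1]$ and $p\ge4/\zeta$. There is $c_\zeta>0$, depending only on $\zeta$, such that for all $0\le\beta_1\le\beta_2\le1/2$ every estimator satisfies*
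$$\mathcal R(\widehat\Gamma_{22})\ge c_\zeta\Big(\beta_2+\frac\nu p\Big).$$
*This holds even if the estimator is given the $\rho_i$, the exact block $\Gamma_{11}$ and all variances $\Gamma_{ii}$.*

**Remark 4.** For fixed $\zeta$, it follows from (3.2) that uniformly consistent completion is possible if and only if $\beta_2\to0$ and $p\rho_{\lceil\epsilon p\rceil}\to\infty$ for every $\epsilon\in(0,1)$. As an example, let $\rho_i=(i/p)^\alpha$. Then $\nu/p$ has order $p^{-1/2}$ for $0<\alpha<1$, order $\sqrt{\log p/p}$ for $\alpha=1$, and order $p^{-1/(1+\alpha)}$ for $\alpha>1$. Our lower bounds concern the completion step. They do not restrict procedures that return to the raw prices.

### 3.3 Comparison with SPOET

Let $\widehat\Lambda$ and $\widehat Q$ hold the $r$ leading eigenvalues and eigenvectors of $\widehat\Gamma_{11}$. Let $\widetilde\Theta_{12}$ be the rank-$r$ truncated singular value decomposition of $\widehat\Gamma_{12}$. The low-rank part of the SPOET estimator of $\Gamma_{22}$ is
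$$\widehat\Theta^{(r)}_{22}=\widetilde\Theta_{12}^\top\widehat Q\widehat\Lambda^{-1}\widehat Q^\top\widetilde\Theta_{12}.$$
SPOET then adds the nonnegative parts of the residual variances on the diagonal.

**Theorem 3.4.** *Let $\rho_i=1/2$ for all $i$, let $\beta_1=0$, and let $\beta_2=\beta>0$ be sufficiently small. Put $R=\lceil\beta^{-4/3}\rceil$ and $p=Rm$ for an integer $m\ge\beta^{-2/3}$. There are $\Gamma\in\mathcal C_p$ and inputs satisfying Assumption 1 such that, with probability at least $1/2$,*
$$\min_r\ p^{-1}\|\widehat\Theta^{(r)}_{22}-\Gamma_{22}\|_F\ge c\beta^{2/3}.$$
*The minimum is over all ranks for which $\widehat\Lambda$ is invertible. The same bound holds for the full SPOET estimator supplied with the exact variances.*

Here $p\ge\beta^{-2}$, so the replication estimator has risk at most $40\beta$ by Theorem 3.2.

## 4 Element-wise estimation

Two illiquid assets may share a risk to which no liquid asset is exposed. We therefore cannot control every entry, and instead count the entries that are missed:
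$$N(x)=\#\{(i,j)\in\mathcal L^2:\ i\ne j,\ |\widehat\Gamma_{ij}-\Gamma_{ij}|>x\}.$$
Markov's inequality and Theorem 3.2 bound $N(C\beta_2)$ only by a constant fraction of $p^2$. The following bound is nearly linear in $p$.

**Theorem 4.1.** *Let Assumptions 1–2 hold with $\rho_1\ge\rho>0$ and $p\ge3$, and let $\gamma\in(0,1]$. There is an estimator, depending on $(\rho,\beta_1,\beta_2,\gamma)$, such that for every $\Gamma\in\mathcal C_p$, with probability at least $1-2/p$,*
$$N(6\beta_2+\gamma)\le\frac{Cp}{\rho^2\gamma^2}\min\Big\{\log p+p\beta_1^2,\ \frac{\log^3p}{\gamma^2}\Big\}.\tag{4.1}$$

**Theorem 4.2.** *Let Assumption 2 hold with all $\rho_i=\rho\in(0,1/2]$ and $p\ge4/\rho$, and let $\gamma\in(0,1]$. Even with exact inputs, every estimator satisfies*
$$\sup_{\Gamma\in\mathcal C_p}E\,N(\gamma/2)\ge cp\min\Big\{p,\ \frac1{\rho\gamma^2}\Big\}.$$

**Remark 5.** Fix $\rho$ and take $\gamma=\beta_2$. Theorem 4.1 gives error at most $7\beta_2$ with $O(\beta_2^{-4}\log^3p)$ exceptions per row on average. A sparse remainder, which the factor approach assumes, is here a conclusion.

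If $\beta_1^2=O(\log p/p)$, the average count is $O(\beta_2^{-2}\log p)$. Theorem 4.2 shows that this is optimal up to the logarithm. The two theorems are comparable because the failure event in Theorem 4.1 adds at most $2p$ to the expected count. For the inputs in Remark 1, the condition on $\beta_1$ reads $p=O(n^{b/2})$, and there are $O(n^{a/2})$ exceptions per row.

**Remark 6.** Two questions remain open. For larger $\beta_1$, our bounds on the count per row leave a gap between $\gamma^{-2}$ and $\gamma^{-4}$. Also, the estimators behind Theorem 4.1 use exhaustive search, and we have no polynomial-time version.

## 5 Proofs

### 5.1 Proofs of the upper bounds in Section 3

The first lemma produces a good replication matrix. Its central identity is related to the inequality of Araki and Yamagami (1981) and to the Procrustes bounds used in low-rank optimization (Ge et al., 2017).

**Lemma 5.1.** *There is $K\in\mathcal K(2t)$ such that*
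$$t\|\Gamma_{21}-K\Gamma_{11}\|_{\rm col}^2+\|\Gamma_{22}-K\Gamma_{12}\|_F^2\le\Delta(t)^2.$$

**Proof.** Fix a nonnegative diagonal matrix $V$ and put $Z=B^\top B-A^\top VA$. Let $Q$ be $B$ stacked above $Z_-^{1/2}$. Let $P_0$ be $V^{1/2}A$, padded below with zero rows to the size of $Q$. By the polar decomposition there is an orthogonal $O$ such that $P=OP_0$ satisfies $T=PQ^\top\succeq0$. Note that $Q^\top Q-P^\top P=Z_+$.

With $U=Q-P$ we have $QQ^\top=T+UQ^\top$ and $PP^\top=T-UP^\top$. Hence
$$\begin{aligned}\|Z_+\|_F^2&=\|QQ^\top\|_F^2+\|PP^\top\|_F^2-2\|T\|_F^2\\&=\|UQ^\top\|_F^2+\|UP^\top\|_F^2+2\langle T,UU^\top\rangle\\&\ge\|UQ^\top\|_F^2+\|UP_0^\top\|_F^2.\end{aligned}$$
Let $O_{11}$ be the upper left $p_2\times p_1$ block of $O$, and put $K=O_{11}V^{1/2}$. Then $K^\top K\preceq V$, and the first $p_2$ rows of $U$ are $B-KA$. Passing to sub-matrices gives
$$\|(\Gamma_{21}-K\Gamma_{11})V^{1/2}\|_F^2+\|\Gamma_{22}-K\Gamma_{12}\|_F^2\le\|Z_+\|_F^2.\tag{5.1}$$

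Now let $W$ attain $\Delta(t)$, and define
$$f(K,W')=\|(\Gamma_{21}-K\Gamma_{11})W'^{1/2}\|_F^2+\|\Gamma_{22}-K\Gamma_{12}\|_F^2.$$
For $W'\in\mathcal W(t)$, apply (5.1) with $V=W+W'$. Since $Z\preceq B^\top B-A^\top WA$, we get $\min_{K\in\mathcal K(2t)}f(K,W')\le\Delta(t)^2$.

The function $f$ is continuous, convex in $K$ and affine in $W'$, and both sets are convex and compact. By the minimax theorem, a single $K\in\mathcal K(2t)$ has $f(K,W')\le\Delta(t)^2$ for all $W'\in\mathcal W(t)$. Placing the whole weight $t$ on the longest column proves the claim. ■

**Proof of Theorem 3.1.** If $\mathcal H$ is empty, then $\Delta(t)=\|\Gamma_{22}\|_F$ and (3.1) holds. Otherwise put $\tau=\sqrt{2t}$. For $K\in\mathcal K(2t)$, the relation $K^\top K\preceq W$ with ${\rm tr}\,W\le\tau^2$ gives
$$\|FK^\top\|_F\le\tau\|F\|_{\rm col},\qquad\|KM\|_{\rm col}\le\tau\|M\|_{\max}\tag{5.2}$$
for all conformable $F$ and $M$.

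Take $K$ from Lemma 5.1, and set
$$\Delta_1=\sqrt t\,\|\Gamma_{21}-K\Gamma_{11}\|_{\rm col},\qquad\Delta_2=\|\Gamma_{22}-K\Gamma_{12}\|_F.$$
By Assumption 1 and (5.2),
$$e:=\|\widehat\Gamma_{21}-K\widehat\Gamma_{11}\|_{\rm col}\le\Delta_1/\sqrt t+\sqrt{p_2}\,\beta_2+\tau\beta_1.$$
Because $\widehat K$ is a minimizer, $F=(\widehat K-K)\widehat\Gamma_{11}$ has $\|F\|_{\rm col}\le2e$. By the symmetry of $\widehat\Gamma_{11}$,
$$\begin{aligned}\widehat\Gamma_{22}-\Gamma_{22}={}&F\widehat K^\top+KF^\top+K(\widehat\Gamma_{11}-\Gamma_{11})K^\top\\&-K(\Gamma_{21}-K\Gamma_{11})^\top-(\Gamma_{22}-K\Gamma_{12}).\end{aligned}$$
Applying (5.2) to the first four terms yields
$$\begin{aligned}\|\widehat\Gamma_{22}-\Gamma_{22}\|_F&\le4\tau e+\tau^2\beta_1+\sqrt2\Delta_1+\Delta_2\\&\le5\sqrt2\Delta_1+\Delta_2+4\sqrt{2tp_2}\,\beta_2+10t\beta_1.\end{aligned}$$
Finally, $5\sqrt2\Delta_1+\Delta_2\le\sqrt{51}\,\Delta(t)$ by the Cauchy–Schwarz inequality. ■

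**Proof of Theorem 3.2.** We balance the groups with inverse probability weights, as in kernel mean matching (Huang et al., 2006). Let $k$ attain (3.2). For $h\in\mathcal H$, put $W_{hh}=(1-\rho_h)/\rho_h$ if $h>k$, and $W_{hh}=0$ otherwise.

For $i>k$ let $\xi_i=1-\mathbf 1(i\in\mathcal H)/\rho_i$. These variables are independent and centered, with $E\xi_i^2\le1/\rho_i$. We have
$$Z:=B^\top B-A^\top WA=\sum_{i\le k,\ i\in\mathcal L}x_ix_i^\top+\sum_{i>k}\xi_ix_ix_i^\top.\tag{5.3}$$
The two sums are independent and $\|x_ix_i^\top\|_F\le1$, so $E\|Z\|_F^2\le\nu^2$.

Also ${\rm tr}\,W-p_2\le-\sum_{i>k}\xi_i$. If ${\rm tr}\,W>p_2$, scale $W$ down to trace $p_2$. This changes $A^\top WA$ by at most ${\rm tr}\,W-p_2$ in Frobenius norm. Thus
$$\Delta(p_2)\le\|Z\|_F+\Big|\sum_{i>k}\xi_i\Big|,$$
and $\{E\Delta(p_2)^2\}^{1/2}\le2\nu$. Theorem 3.1 bounds the error by $8\Delta(p_2)+16p\beta_2$, which gives the result. ■

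### 5.2 Proofs of the lower bounds in Section 3

**Proof of Theorem 3.3.** We bound the Bayes risk under two priors. Both are supported on matrices with unit diagonal, and both use $\widehat\Gamma_{11}=\Gamma_{11}$. Let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs, independent of $\mathcal H$.

*The term $\beta_2$.* Put $b_i=1/2+\beta_2\varepsilon_i\in[0,1]$ and $\Gamma=bb^\top+{\rm diag}(1-b_i^2)$. For $h\in\mathcal H$ and $i\in\mathcal L$, take $\widehat\Gamma_{hi}=b_h/2$. These inputs satisfy Assumption 1 and do not involve the signs of illiquid assets.

For distinct $i,j\in\mathcal L$, the posterior variance of $b_ib_j$ is therefore $\beta_2^2/2+\beta_2^4$. Since $Ep_2\ge\zeta p\ge4$, Jensen's inequality bounds the Bayes squared error from below by
$$\tfrac12\beta_2^2\,E\{p_2(p_2-1)\}\ge\tfrac14\zeta^2p^2\beta_2^2.$$

*The term $\nu$.* The set $J=\{i:\rho_i\le1-\zeta/2\}$ is an initial segment with $|J|\ge\zeta p/2\ge2$. Scan it in increasing order, closing a group as soon as its probabilities sum to at least one. A single leftover index joins the preceding group, and a larger remainder forms the last group.

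This gives groups $G_1,\dots,G_M$ of sizes $m_l\ge2$. Each has probability sum below 3, and all but the last have sum at least 1. Hence $\rho_i\ge1/m_l$ for $i\in G_{l+1}$. Moreover, $\rho_i\ge1/2$ outside $J$, and $\sum_lm_l^2\ge2|J|\ge\zeta p$. Taking $k=m_1$ in (3.2), we find
$$\nu^2\le m_1^2+\sum_{l<M}m_lm_{l+1}+2p\le(2+2/\zeta)\sum_lm_l^2.\tag{5.4}$$

For $i\ne j$, let $\Gamma_{ij}=\varepsilon_i\varepsilon_j$ if $i$ and $j$ share a group, and $\Gamma_{ij}=0$ otherwise. Use exact inputs. Since $\log(1-x)\ge-x/(1-x)$, each group lies entirely in $\mathcal L$ with probability at least $e^{-6/\zeta}$. On that event the inputs do not involve its signs, and each of its off-diagonal entries has posterior variance one. The Bayes squared error is at least
$$e^{-6/\zeta}\sum_lm_l(m_l-1)\ge\tfrac12e^{-6/\zeta}\sum_lm_l^2.$$
Combining this with (5.4) and the first bound proves the theorem. ■

**Proof of Theorem 3.4.** Let $\Gamma$ be block diagonal, with $R$ all-ones blocks of size $m$. Take $\widehat\Gamma_{11}=\Gamma_{11}$, and obtain $\widehat\Gamma_{12}$ by adding $\beta$ to every entry of $\Gamma_{12}$.

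Let $h_l$ be the number of liquid assets in block $l$. Consider the event that all $h_l\in[m/4,3m/4]$ and that no value is shared by more than $R/4$ of them. The first requirement fails with probability at most $2Re^{-m/8}$, where $R\le2m^2$. Since $P(h_l=h_{l'})\le m^{-1/2}$ for $l\ne l'$, Markov's inequality for the number of tied pairs shows that the second fails with probability $O(m^{-1/2})$. For small $\beta$ the event has probability at least $1/2$, and we work on it.

The nonzero eigenvalues of $\Gamma_{11}$ are the $h_l$, with the block indicators as eigenvectors. Hence $r\le R$. The nonzero eigenvalues of $\Gamma_{22}$ are the $m-h_l$.

If $r\le R/2$, the Eckart–Young theorem gives
$$\|\widehat\Theta_{22}^{(r)}-\Gamma_{22}\|_F\ge\frac m4\sqrt{R/2}\ge p\beta^{2/3}/8.$$

Suppose that $r>R/2$. Let $e_1\in\mathbb R^{p_1}$ and $e_2\in\mathbb R^{p_2}$ be the normalized all-ones vectors. At least $R/4$ eigenvalues of $\Gamma_{11}$ strictly exceed the $r$-th, and the range of $\widehat Q$ contains their block indicators. Therefore $\|\widehat Q^\top e_1\|_2^2\ge(R/4)(m/4)/p_1\ge1/16$.

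Write $\widehat\Gamma_{12}=\Gamma_{12}+\sigma e_1e_2^\top$, where $\sigma=\beta\sqrt{p_1p_2}\ge\beta p/4\ge5m$ for small $\beta$. We have $\|\Gamma_{12}\|_2\le m/2$ and $\|\widehat\Gamma_{12}\|_2\ge e_1^\top\widehat\Gamma_{12}e_2\ge\sigma$. The leading right singular vector $u$ of $\widehat\Gamma_{12}$ thus satisfies $\sigma|e_2^\top u|\ge\sigma-m/2$. Since $\widetilde\Theta_{12}u=\widehat\Gamma_{12}u$,
$$\|\widehat Q^\top\widetilde\Theta_{12}u\|_2\ge\frac{\sigma-m/2}4-\frac m2\ge\frac\sigma8.$$
As $\|\widehat\Lambda\|_2\le m$ and $\|\Gamma_{22}\|_2\le m$, it follows that
$$u^\top(\widehat\Theta^{(r)}_{22}-\Gamma_{22})u\ge\frac{\sigma^2}{64m}-m\ge p\Big(\frac{\beta^{2/3}}{1024}-\beta^{4/3}\Big).$$
This proves the first claim. The diagonal correction of SPOET has entries in $[0,1]$, so its Frobenius norm is at most $\sqrt p\le p\beta$. This proves the second. ■

### 5.3 Proof of Theorem 4.1

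Put $\delta=\gamma/7$. We construct one estimator for each term of the minimum in (4.1), and use the one with the smaller bound. Each selects a candidate that fits the inputs and for which $\mathcal H$ looks like a random sample. If there is no such candidate, it returns zero. Both constructions use the following fact.

**Lemma 5.2.** *Let $\mathcal J$ be a non-random family of subsets of $\{1,\dots,p\}$. With probability at least $1-\alpha$, every $J\in\mathcal J$ satisfies*
$$|J|\le\frac2\rho\big\{|J\cap\mathcal H|+\log(|\mathcal J|/\alpha)\big\}.$$

**Proof.** By independence, $Ee^{-|J\cap\mathcal H|}\le\{1-\rho(1-e^{-1})\}^{|J|}\le e^{-\rho|J|/2}$. Apply Markov's inequality and a union bound. ■

**The first bound.** Let $y=4\delta^{-2}\log(2p+1)+\log p$. Call a matrix in $\mathcal C_p$ *regular* if, for every $u$ with $\|u\|_2\le2$, its vectors satisfy
$$\#\{j:|u^\top x_j|>2\beta_2+3\delta\}\le\frac2\rho\Big[\#\{h\in\mathcal H:|u^\top x_h|>2\beta_2+\delta\}+y\Big],\tag{5.5}$$
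and if
$$\|(B^\top B-\rho^{-1}A^\top A)_+\|_F\le2\rho^{-1}\sqrt{p\log p}.\tag{5.6}$$
Both conditions are invariant under orthogonal maps, so they do not depend on the choice of vectors.

We first show that the true $\Gamma$ is regular with probability at least $1-2/p$. For (5.5) we use a perceptron covering argument, as in Zhang (2002). Given $u$, start at $v=0$. While some $j$ has $|(u-v)^\top x_j|>\delta$, add $\pm\delta x_j$ to $v$, with the sign of this inner product. Each step lowers $\|u-v\|_2^2$ by at least $\delta^2$. The final $v$ therefore belongs to a non-random set of at most $(2p+1)^{4/\delta^2}$ vectors, and $\max_j|(u-v)^\top x_j|\le\delta$. Lemma 5.2, applied with $\alpha=1/p$ to the sets $\{j:|v^\top x_j|>2\beta_2+2\delta\}$, gives (5.5).

For (5.6), take $Z$ from (5.3) with $k=0$. Then $Z\succeq B^\top B-\rho^{-1}A^\top A$ and $E\|Z\|_F\le\sqrt{p/\rho}$. Changing one label changes $\|Z\|_F$ by at most $1/\rho$. The bounded differences inequality gives (5.6) with probability at least $1-p^{-2}$.

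The estimator is $\Gamma'_{22}$, where $\Gamma'\in\mathcal C_p$ is any regular matrix with
$$\|\Gamma'_{11}-\widehat\Gamma_{11}\|_{\max}\le\beta_1,\qquad\|\Gamma'_{12}-\widehat\Gamma_{12}\|_{\max}\le\beta_2.$$
Suppose that $\Gamma$ is regular, so that such a matrix exists. Rotate the two families of vectors so that $A=(P,0)$ and $A'=(P',0)$, where $P$ and $P'$ are the positive semi-definite square roots of $\Gamma_{11}$ and $\Gamma'_{11}$. Put $D=A-A'$, $D_0=P-P'$ and $\epsilon=\|\Gamma_{11}-\Gamma'_{11}\|_F\le2p\beta_1$.

We have $\Gamma_{11}-\Gamma_{11}'=PD_0+D_0P'$ and $\langle PD_0,D_0P'\rangle={\rm tr}(D_0PD_0P')\ge0$. Hence $\|DA^\top\|_F\le\epsilon$ and $\|DA'^\top\|_F\le\epsilon$, and so $\|D^\top D\|_F=\|DD^\top\|_F\le2\epsilon$. By (5.6),
$$\|DB^\top\|_F^2=\langle D^\top D,B^\top B\rangle\le\frac{\epsilon^2+4\epsilon\sqrt{p\log p}}\rho\le\frac{3\epsilon^2+2p\log p}\rho=:L.$$
The same bound holds for $\|DB'^\top\|_F^2$.

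For $i\in\mathcal L$ let $u_i=x_i-x_i'$. For $h\in\mathcal H$,
$$u_i^\top x_h=\Gamma_{ih}-\Gamma'_{ih}-x_i'^\top(x_h-x_h'),\qquad u_i^\top x'_h=\Gamma_{ih}-\Gamma'_{ih}-x_i^\top(x_h-x_h').$$
Each of these quantities exceeds $2\beta_2+\delta$ in absolute value for at most $L/\delta^2$ pairs $(i,h)$. Apply (5.5) to every $u_i$, for both $\Gamma$ and $\Gamma'$, and use
$$\Gamma_{ij}-\Gamma'_{ij}=u_i^\top x_j+u_j^\top x_i',\qquad i,j\in\mathcal L.$$
This gives
$$N(4\beta_2+6\delta)\le\frac4\rho\Big(\frac L{\delta^2}+py\Big)\le\frac{Cp(\log p+p\beta_1^2)}{\rho^2\gamma^2}.$$

**The second bound.** For larger $\beta_1$, the alignment above is too costly. We instead encode the assets in a finite alphabet, and transfer the correspondence between the truth and the candidate from $\mathcal H$ to $\mathcal L$.

Let $d=\lceil16\delta^{-2}\log p\rceil$, $\mathcal A=\{-1,1\}^d$ and $g(a,u)=\sin\{\pi a^\top u/(2d)\}$. There is a *code* $\theta\in\mathcal A^p$, depending only on $\Gamma$, with
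$$|g(\theta_i,\theta_j)-\Gamma_{ij}|\le\delta\qquad\text{for all }i\ne j.\tag{5.7}$$
To see this, extend the $x_i$ to unit vectors by adding mutually orthogonal components in new coordinates. Let $\theta_i$ record the signs of the $i$-th vector against $d$ independent standard Gaussian vectors, as in Goemans and Williamson (1995). Then $\theta_i^\top\theta_j/d$ has mean $(2/\pi)\arcsin\Gamma_{ij}$. By Hoeffding's inequality, the probability that some pair deviates by more than $\delta/2$ is at most $p(p-1)e^{-d\delta^2/8}<1$. Any outcome without such a deviation satisfies (5.7).

Put $\eta=2(\beta_2+\delta)$. Say that $(a,b)$ and $(u,v)$ in $\mathcal A^2$ *conflict* if $|g(a,u)-g(b,v)|>\eta$. For a nonempty finite list $T$ of elements of $\mathcal A^2$, define
$$\phi_T(a)=\min_{b\in\mathcal A}\ \{\text{fraction of }T\text{ that conflicts with }(a,b)\}.$$
Call a code $\theta$ *balanced* if, for every such list,
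$$\sum_{i\in\mathcal L}\phi_T(\theta_i)\le\frac{32}\rho\sum_{h\in\mathcal H}\phi_T(\theta_h)+s,\qquad s=1+\frac{128d^2\lceil\log_2p\rceil}\rho.\tag{5.8}$$

**Lemma 5.3.** *A non-random code is balanced with probability at least $1-1/p$.*

**Proof.** We replace $T$ by a short sample, a device from the testing of dense constraint systems (Goldreich et al., 1998; Alon and Shapira, 2003). Let $\lambda$ range over $2^{-l}$ for $3\le l\le\lceil\log_2p\rceil+2$. Given $T$ and $\lambda$, draw a list $S$ of $m=5d/\lambda$ independent uniform elements of $T$.

Fix $(a,b)$ and apply the Chernoff bounds. If its conflict fraction in $T$ is at most $\lambda$, its fraction in $S$ exceeds $2\lambda$ with probability at most $e^{-m\lambda/3}$. If its fraction in $T$ exceeds $4\lambda$, its fraction in $S$ is at most $2\lambda$ with probability at most $e^{-m\lambda/2}$. Since $4^de^{-5d/3}<1$, some $S$ avoids these events for all $(a,b)$. For that list,
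$$\{\phi_T>4\lambda\}\subseteq\{\phi_S>2\lambda\}\subseteq\{\phi_T>\lambda\}.$$

There are $4^{dm}$ lists of length $m$ in $\mathcal A^2$. Apply Lemma 5.2, with $\alpha=p^{-2}$, to the sets $\{i:\phi_S(\theta_i)>2\lambda\}$, and note that $dm\log4+2\log p\le8d^2/\lambda$. With probability at least $1-1/p$, for all $\lambda$ and all $T$,
$$\#\{i:\phi_T(\theta_i)>4\lambda\}\le\frac2\rho\Big[\#\{h\in\mathcal H:\phi_T(\theta_h)>\lambda\}+\frac{8d^2}\lambda\Big].$$
Multiply by $8\lambda$ and sum over $\lambda$. Every $\phi\in[0,1]$ satisfies
$$\phi\le\frac1p+\sum_\lambda8\lambda\mathbf 1(\phi>4\lambda),\qquad\sum_\lambda\lambda\mathbf 1(\phi>\lambda)\le2\phi,$$
and (5.8) follows. ■

The estimator selects any balanced code $\theta'$ such that
$$|g(\theta'_h,\theta'_j)-\widehat\Gamma_{hj}|\le\beta_2+\delta\qquad\text{for all }h\in\mathcal H,\ j\ne h.$$
It reports $g(\theta'_i,\theta'_j)$ for $i,j\in\mathcal L$. Suppose that $\mathcal L$ is nonempty and that $\theta$ is balanced, so that $\theta'$ exists by (5.7). Put $z_j=(\theta_j,\theta'_j)$. For $h\in\mathcal H$, the pair $z_h$ conflicts with no $z_j$. This includes $j=h$, because $g(a,a)=1$.

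First apply (5.8) to $\theta$ with $T=(z_1,\dots,z_p)$. Here $\phi_T(\theta_h)=0$ for all $h\in\mathcal H$. Hence there are $b_i\in\mathcal A$, $i\in\mathcal L$, such that
$$|g(\theta_i,\theta_j)-g(b_i,\theta'_j)|\le\eta\tag{5.9}$$
for all but $ps$ pairs $(i,j)\in\mathcal L\times\{1,\dots,p\}$.

Next apply (5.8) to $\theta'$, with the list $T'$ of the $2p_2$ pairs $(b_i,\theta_i)$ and $(\theta'_i,\theta_i)$, $i\in\mathcal L$. For $h\in\mathcal H$, the pair $(\theta_h',\theta_h)$ conflicts with $(b_i,\theta_i)$ only if (5.9) fails at $(i,h)$. It never conflicts with $(\theta'_i,\theta_i)$. Thus $2p_2\sum_{h\in\mathcal H}\phi_{T'}(\theta'_h)\le ps$. By (5.8), there are $a_j\in\mathcal A$, $j\in\mathcal L$, such that
$$|g(b_i,\theta'_j)-g(\theta_i,a_j)|\le\eta,\qquad|g(\theta_i,a_j)-g(\theta'_i,\theta'_j)|\le\eta\tag{5.10}$$
for all but $32ps/\rho+2ps$ pairs $(i,j)\in\mathcal L^2$.

Outside the two exceptional sets, (5.7), (5.9) and (5.10) give, for $i\ne j$,
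$$|g(\theta'_i,\theta'_j)-\Gamma_{ij}|\le3\eta+\delta=6\beta_2+\gamma.$$
Consequently,
$$N(6\beta_2+\gamma)\le\frac{35ps}\rho\le\frac{Cp\log^3p}{\rho^2\gamma^4}.$$
This completes the proof of Theorem 4.1. ■

### 5.4 Proof of Theorem 4.2

An $m\times m$ matrix with independent centered entries bounded by one has expected spectral norm at most $C_0\sqrt m$, for an absolute constant $C_0$ (Latała, 2005). Put $\ell=\lceil1/\rho\rceil$, so that $p\ge2\ell$. Let $m$ be the largest positive integer with $m\le p/(2\ell)$ and $\gamma(2C_0\sqrt m+1)\le1$. If there is none, let $m=1$. In either case $m\ge c\min(\gamma^{-2},p/\ell)$.

Form $\lfloor p/(2m\ell)\rfloor\ge p/(4m\ell)$ mutually uncorrelated blocks. Each consists of $2m$ groups of $\ell$ identical assets. Any remaining assets have unit variance and are uncorrelated with all others. Within a block, the groups have volatility matrix
$$\begin{pmatrix}I_m&\gamma S\\\gamma S^\top&I_m\end{pmatrix}.$$
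Here $S$ has independent uniform signs, is drawn independently for each block, and is replaced by zero if $\gamma\|S\|_2>1$. This defines a prior on $\mathcal C_p$.

Fix one sign, and let $S^\circ$ be its sign matrix with that entry set to zero. Consider the event that $\gamma(\|S^\circ\|_2+1)\le1$ and that both groups linked by this sign lie in $\mathcal L$. The first condition has probability at least $1/2$ by Markov's inequality, and it always holds when $m=1$. The second is independent of the first and has probability $(1-\rho)^{2\ell}\ge1/64$.

This event is independent of the fixed sign. On it, $S$ is retained for either value of the sign, and the inputs do not depend on that value. The sign determines $2\ell^2$ entries of $\Gamma_{22}$, all equal to $\gamma$ or all equal to $-\gamma$. Any estimator misses each of them by at least $\gamma$ with conditional probability at least $1/2$. Summing over signs and blocks, we obtain under the prior
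$$E\,N(\gamma/2)\ge\frac p{4m\ell}\cdot m^2\cdot\frac{2\ell^2}{256}=\frac{pm\ell}{512}\ge cp\min\Big\{p,\frac1{\rho\gamma^2}\Big\}.\qquad■$$
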